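\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\tp}{^{\top}}
\newcommand{\qed}{\hfill $\Box$ \vskip 2ex}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title{Robust versus Exact ``Sparse Plus Low-rank'' Graphical Models:\\ A Sharp Worst-Case Gap in Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider decompositions $X=S-L$ of an $m\times m$ concentration matrix, with $S$ sparse and $L\succeq0$ of low rank. A decomposition with $s$ edges and $r$ latent variables is assigned the size $s+rm$. Ciccone, Ferrante and Zorzi proposed to look for a parsimonious decomposition within a Kullback-Leibler tolerance $\delta$ of the data. We show that, as $\delta\to0$, the smallest size within the tolerance need not converge to the smallest exact size: the worst-case ratio of the latter to the former is $\sqrt{m/2}$, up to an additive error of $2$. Moreover, for $1\le r\le\min\{s,m\}$, a limit of models with $r$ latent variables and $s$ edges has worst-case exact size $m\sqrt{2r\min\{s,m\}}+O(r(s+m))$. The value $\sqrt{m/2}$ is also, up to $2$, the best approximation ratio achievable by a penalty, convex or not, that is independent of $\delta$ and diverges with $L$. In an explicit example the gap persists at small tolerances that do not depend on $m$, unless $\tr(L)$ is allowed to reach the order $\delta^{-1/2}$.
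\end{abstract}

\section{Introduction}
A latent-variable Gaussian graphical model explains the dependence among $m$ manifest variables through a few hidden variables and a few direct interactions. Its concentration matrix has the form
\begin{equation}\label{dec}
X=S-L,\qquad L\succeq0,
\end{equation}
where the rank $r$ of $L$ counts the latent variables and the $s$ non-zero entries above the diagonal of $S$ are the edges between manifest variables, \cite{CPW,ZS}. We measure such a model by its \emph{size} $s+rm$. This is the number of edges of the two-layer graph in which each latent variable is joined to all the manifest ones.

Since estimation errors destroy the structure \eqref{dec}, Ciccone, Ferrante and Zorzi \cite{CFZ} let $X$ range over a Kullback-Leibler ball around the sample covariance, with tolerance $\delta$. They select a model in the ball by minimizing a trace plus $l_1$ penalty, and they prove that the dual problem has exactly one solution. Two questions arise. If the covariance is exact and $\delta\to0$, does the smallest model in the ball have the size of the smallest exact model? And how close to the smallest model in the ball could one get by using a better penalty?

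A simple example shows what can go wrong. Split the variables into a set $H$ of cardinality $u$ and its complement $V$. Let $a$ and $b$ be the indicator vectors of $H$ and $V$, scaled to unit length, and let
\begin{equation}\label{example}
X_\star:=I+\tfrac12(ab\tp+ba\tp).
\end{equation}
This matrix has condition number $3$. For every $t>0$,
\begin{equation}\label{tangent}
X_\star-\frac{bb\tp}{4t^2}=(I+t^2aa\tp)-\Big(ta-\frac{b}{2t}\Big)\Big(ta-\frac{b}{2t}\Big)\tp.
\end{equation}
Hence $X_\star$ is a limit of models with one latent variable and a clique on $H$. For $u=1$ this is a Heywood case of factor analysis \cite{Hey}. It costs nothing in size, because the graph of $X_\star$ is then a star. For $u=\lfloor\sqrt{2m}\rfloor$, instead, the models \eqref{tangent} have size at most $2m$, while we shall see that every exact model has size at least $\sqrt2\,m^{3/2}-O(m)$.

In this paper we prove that this example is asymptotically the worst one: the largest ratio between the exact size and the limiting size is within $2$ of $\sqrt{m/2}$. We also bound from both sides the largest exact size of a limit of models with given $r$ and $s$, for $1\le r\le\min\{s,m\}$. The bounds agree, including the leading constant, when $r=o(s)$ and $rs^2=o(m^3)$. As for the second question, the penalty of \cite{CFZ} can exceed the smallest size in the ball by a factor $m(m-1)/2$. Among the penalties that are independent of $\delta$ and diverge with $L$, a non-convex one reduces this factor to $\sqrt{m/2}+2$, and none reduces it below $\sqrt{m/2}-2$.

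It is known that sets of sparse plus low-rank matrices need not be closed. Without a sign constraint on $L$, examples were given by Kumar, Lokam, Patankar and Sarma \cite{KLPS} and, for a wide range of $r$ and $s$, by Tanner, Thompson and Vary \cite{TTV}, whose work is the closest to ours. The closures are studied in \cite{GHIL} under the name of border rigidity, and the closedness of projections of low-rank semidefinite matrices is studied in \cite{DW}. Degenerations like \eqref{tangent} appear in \cite{TTV} and are classical for tensors \cite{dSL}. To our knowledge, these works do not determine how much larger an exact decomposition must be when both rank and sparsity may grow. Our lower bounds depend on the constraint $L\succeq0$, which latent variables impose: without it, $X_\star$ would just be a diagonal matrix plus a matrix of rank two.

Section \ref{sec:form} sets up the problem. Section \ref{sec:up} gives two ways of turning a limit of models into an exact model. Section \ref{sec:low} proves the lower bound and the two main theorems. Sections \ref{sec:pen} and \ref{sec:delta} deal with the penalty and with a fixed tolerance, respectively.

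{\em Notation:} We write $\langle A,B\rangle:=\tr(A\tp B)$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. The symbol $|\cdot|$ stands for the determinant of a matrix and for the cardinality of a set, and $M_{HV}$ is the submatrix of $M$ with rows in $H$ and columns in $V$. The graph of a symmetric matrix $S$ joins $i\ne j$ when $S_{ij}\neq0$, and $e(S)$ is its number of edges. Gram vectors of $L\succeq0$ are vectors $w_i\in\mathbb R^{\rk L}$ such that $L_{ij}=w_i\tp w_j$. Algebraic independence is always over $\mathbb Q$. We use the fact that a field generated over $\mathbb Q$ by $n$ numbers contains no more than $n$ algebraically independent elements.

\section{Problem Formulation}\label{sec:form}

\subsection{Exact Models}
A \emph{model} is a pair $(S,L)$ of symmetric $m\times m$ matrices with $L\succeq0$ and $X:=S-L\succ0$. We also call it a model of $X$. Its size is
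\[\kappa(S,L):=e(S)+m\rk L.\]
The \emph{exact size} $c(X)$ is the smallest size of a model of $X$. We denote by $\mathcal M(r,s)$ the set of matrices having a model with $\rk L\le r$ and $e(S)\le s$, and by $\overline{\mathcal M}(r,s)$ its closure among positive definite matrices. Throughout, $m\ge3$.

Two facts are used repeatedly. First, $L_{ij}=-X_{ij}$ whenever $i\neq j$ are not adjacent in the graph of $S$. Second, $e(S)$, $\rk L$ and hence $\kappa(S,L)$ are lower semicontinuous in $(S,L)$.

\subsection{Models within a Tolerance}
Given a covariance matrix $\hat\Sigma\succ0$, twice the Kullback-Leibler divergence used in \cite{CFZ} is
\[\Delta(\hat\Sigma,X):=\tr(X\hat\Sigma)-\log|X\hat\Sigma|-m.\]
Let $\mathcal B_\delta(\hat\Sigma):=\{X\succ0:\Delta(\hat\Sigma,X)\le\delta\}$. A model is \emph{feasible} if $S-L\in\mathcal B_\delta(\hat\Sigma)$, and $c_\delta(\hat\Sigma)$ is the smallest size of a feasible model.

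\begin{lemm}\label{lem:ball}
If $\delta\le1/16$ and $X,X'\in\mathcal B_\delta(\hat\Sigma)$, then $\|X-X'\|\le8\sqrt\delta\,\|X\|_2$.
\end{lemm}
\proof
The quantity $\Delta(\hat\Sigma,X)$ is the sum of $\nu-1-\log\nu\ge0$ over the eigenvalues $\nu$ of $\hat\Sigma^{1/2}X\hat\Sigma^{1/2}$. Since $\delta<1-\log2$, all of them lie in $(0,2]$, where $\nu-1-\log\nu\ge(\nu-1)^2/4$. Hence
\[\|\hat\Sigma^{1/2}X\hat\Sigma^{1/2}-I\|\le2\sqrt\delta\le1/2,\]
and the same holds for $X'$. This gives both $\hat\Sigma^{-1}\preceq2X$ and $\|X-X'\|\le4\sqrt\delta\,\|\hat\Sigma^{-1}\|_2$.
\qed

The sets $\mathcal B_\delta(X^{-1})$, $\delta>0$, therefore form a basis of neighborhoods of $X$. Since only finitely many pairs $(r,s)$ matter, the \emph{limiting size} of $X$ is
\begin{align*}
c_+(X)&:=\lim_{\delta\downarrow0}c_\delta(X^{-1})\\
&\phantom{:}=\min\{s+rm:\ X\in\overline{\mathcal M}(r,s)\}.
\end{align*}
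It vanishes only for diagonal $X$. Our aim is to compute
\begin{align*}
\rho(m)&:=\max\{c(X)/c_+(X):\ X\succ0\text{ not diagonal}\},\\
\Phi(m,r,s)&:=\max\{c(X):\ X\in\overline{\mathcal M}(r,s)\}.
\end{align*}

\section{The Upper Bounds}\label{sec:up}

\subsection{Removing the Large Entries}
We first show that only a few diagonal entries of a model can be large. We use Tur\'an's theorem in the following form \cite{AS}: a graph with $n$ vertices and no independent set of more than $r\ge1$ vertices has at least $n^2/(2r)-n/2$ edges.

\begin{lemm}\label{lem:heavy}
Let $(S,L)$ be a model of $X$ with $\rk L\le r$ and $e(S)\le s$, and let $H:=\{i:S_{ii}>\|X\|_2\}$. Then
\[|H|\le h:=r+\sqrt{2rs},\]
and $L_{jj}\le\|X\|_2$ for all $j\notin H$.
\end{lemm}
\proof
Let $K\subset H$ be independent in the graph of $S$. Then $S_{KK}$ is diagonal with entries larger than $\|X\|_2$. Thus $L_{KK}=S_{KK}-X_{KK}\succ0$, and $|K|\le r$. If $r=0$, then $H$ is empty. Otherwise Tur\'an's theorem gives $|H|(|H|-r)\le2rs$, whence $|H|\le h$. The last claim follows from $L_{jj}\le S_{jj}$.
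\qed

\begin{propo}\label{prop:trim}
Every $X\in\overline{\mathcal M}(r,s)$ has a model $(S',L')$ with $\tr(L')\le m\|X\|_2$ and
\begin{align}
\kappa(S',L')&\le m\sqrt{2rs}+s+2rm\label{up1}\\
&\le\big(\sqrt{m/2}+2\big)(s+rm).\label{up2}
\end{align}
\end{propo}
\proof
Assume first that $X\in\mathcal M(r,s)$, and take $(S,L)$ and $H$ as in Lemma \ref{lem:heavy}. Obtain $L'$ from $L$ by setting the rows and columns in $H$ to zero, and let $S':=X+L'$. Then $L'\succeq0$, $\rk L'\le r$, $\tr(L')\le m\|X\|_2$ and $e(S')\le s+hm$. This gives \eqref{up1}.

In general, apply this construction to a sequence $X_n\to X$ in $\mathcal M(r,s)$. The matrices $L'_n$ are bounded, so a subsequence of $(S'_n,L'_n)$ converges to a model of $X$ satisfying the same bounds. Finally, \eqref{up2} follows from
\[m\sqrt{2rs}=\sqrt{2m}\sqrt{s\cdot rm}\le\sqrt{m/2}\,(s+rm).\]
\qed

\subsection{Splitting into Blocks}
When $s$ is much larger than $m$, it can be cheaper to add latent variables as well as edges.

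\begin{propo}\label{prop:block}
Let $h:=r+\sqrt{2rs}$. For every integer $\beta\ge1$, every $X\in\overline{\mathcal M}(r,s)$ has a model $(S',L')$ with $\rk L'\le r\lceil m/\beta\rceil$ and
\[e(S')\le\frac{m(\beta-1)}2+(2r+1)s+\frac{h^2}2+\beta h.\]
\end{propo}
\proof
Let $X_n=S_n-L_n\to X$, with $\rk L_n\le r$ and $e(S_n)\le s$. We pass to subsequences without changing notation. We may assume that the graph $G$ of $S_n$ and the set $H$ of Lemma \ref{lem:heavy} do not depend on $n$. Let $V$ be the complement of $H$. If $V$ is empty, then $m\le h$ and $L'=0$ works, so assume that it is not.

The matrices $(L_n)_{VV}$ are bounded by Lemma \ref{lem:heavy}, and we may assume that they converge. Let $N_1\succeq0$ be their limit, padded with zeros to size $m\times m$. Its rank is at most $r$.

List $V$ by non-increasing degree in $G$, and cut the list into consecutive blocks $V_1,\dots,V_p$ of cardinality $\beta$, the last one possibly smaller. Thus $p\le\lceil m/\beta\rceil$. For $k\ge2$, the largest degree $D_k$ in $V_k$ is at most the average degree in $V_{k-1}$. Hence
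\begin{equation}\label{degsum}
\sum_{k=2}^p\beta D_k\le2s.
\end{equation}

Fix $k\ge2$ and take Gram vectors $w_j$ of $L_n$. Among the sets $J_k\subset V_k$ that index a basis of the span of $\{w_j:j\in V_k\}$, choose one whose basis has maximal volume, as in skeleton approximation \cite{GTZ}. Then $|J_k|\le r$. By Cramer's rule, each $w_j$ with $j\in V_k$ is a combination of this basis with coefficients in $[-1,1]$. We may assume that $J_k$ does not depend on $n$.

Let $H_k$ consist of the vertices of $H$ with no neighbor in $J_k$, so that $|H\setminus H_k|\le rD_k$. For $i\in H_k$ and $j\in V_k$,
\[|(L_n)_{ij}|\le\sum_{l\in J_k}|(L_n)_{il}|=\sum_{l\in J_k}|(X_n)_{il}|\le r\|X_n\|_2.\]
We may therefore assume that $(L_n)_{H_kV_k}$ converges. Its limit has rank at most $r$, and can be written as $Y_kZ_k\tp$ with factors having $r$ columns. Let $N_k$ be the matrix equal to
\[\begin{bmatrix}Y_k\\Z_k\end{bmatrix}\begin{bmatrix}Y_k\\Z_k\end{bmatrix}\tp\]
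on the rows and columns in $H_k\cup V_k$, and to zero elsewhere.

Set $L':=N_1+\dots+N_p$ and $S':=X+L'$. Then $L'\succeq0$ and $\rk L'\le rp$. Suppose that $i,j$ lie in two different blocks of $V$, or that $i\in H_k$ and $j\in V_k$ for some $k\ge2$. Then $L'_{ij}=\lim_n(L_n)_{ij}$, so $S'_{ij}=0$ unless $i,j$ are adjacent in $G$. Besides the at most $s$ edges of $G$, the graph of $S'$ can thus contain only:
\begin{itemize}
\item at most $m(\beta-1)/2$ pairs inside the blocks;
\item at most $h^2/2$ pairs inside $H$;
\item at most $\beta h$ pairs in $H\times V_1$;
\item at most $2rs$ pairs in the sets $(H\setminus H_k)\times V_k$, $k\ge2$, by \eqref{degsum}.
\end{itemize}
Adding these contributions completes the proof.
\qed

\section{The Lower Bound}\label{sec:low}

\subsection{A Rank Inequality}
By the Caro--Wei bound \cite{AS}, a graph with degrees $d_j$ has an independent set of cardinality at least $\sum_j1/(d_j+1)$. The same sum therefore bounds from below the rank of a positive semidefinite matrix with that graph and a positive diagonal. We need a version which gains a factor close to $r$ when the range of the matrix contains $r$ generic vectors.

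The proof combines the parameter counting used for generic rigid matrices \cite{Val} with the observation, exploited by Golovnev, Regev and Weinstein \cite{GRW}, that a sparse low-rank matrix is described by a sparse basis. Applying the count to each initial segment of the degree sequence gives the sharp constant.

\begin{lemm}\label{lem:rank}
Let $L\succeq0$ be indexed by a disjoint union $V\cup R$, with $|R|=r$. For $j\in V$, let $d_j$ be the degree of $j$ in the graph of $L_{VV}$. Suppose that $k_j$ entries are marked in row $j$ of $L_{VR}$, and that the family of all marked entries is algebraically independent. Then
\[\rk L\ge\sum_{j\in V}\frac{k_j}{d_j+r+1}.\]
\end{lemm}
\proof
Let $f_j:=d_j+r+1$, which bounds the number of non-zero entries in row $j$ of $L$. Label $V=\{1,\dots,v\}$ so that $f_1\le\dots\le f_v$. Take Gram vectors of $L$, and let $K$ be the set of $j\in V$ for which $w_j$ is not in the span of $w_1,\dots,w_{j-1}$. Then $|K|\le\rk L$.

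Fix $t\le v$. The set $J:=K\cap\{1,\dots,t\}$ indexes a basis of the span of $w_1,\dots,w_t$. Consequently
\[L_{ji}=L_{jJ}L_{JJ}^{-1}L_{Ji},\qquad j\le t,\quad i\in R,\]
where the right-hand side is zero if $J$ is empty. By symmetry, every entry on the right-hand side occurs in a row of $L$ indexed by $J$. The marked entries in the first $t$ rows thus belong to a field generated by at most $\sum_{j\in J}f_j$ numbers, so that
\begin{equation}\label{partial}
\sum_{j\le t}k_j\le\sum_{j\in K,\ j\le t}f_j.
\end{equation}
Let $z_j:=f_j-k_j$ for $j\in K$ and $z_j:=-k_j$ otherwise. By \eqref{partial}, all the partial sums of the $z_j$ are non-negative. The weights $1/f_j$ are positive and non-increasing, so summation by parts gives
\[0\le\sum_{j\in V}\frac{z_j}{f_j}=|K|-\sum_{j\in V}\frac{k_j}{f_j}.\]
\qed

\subsection{The Extremal Matrices}
Let $r,q\ge1$ be integers with $u:=rq<m$. Partition the variables into sets $H_1,\dots,H_r$ of cardinality $q$ and a set $V$ of cardinality $m-u$. Let the columns of $A\in\mathbb R^{m\times r}$ be the indicator vectors of the sets $H_k$. Let $B\in\mathbb R^{m\times r}$ have algebraically independent entries in the rows indexed by $V$, and zeros elsewhere. Take these entries so small that
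\[X_{r,q}:=I+AB\tp+BA\tp\succ0.\]
As in \eqref{tangent}, we have
\begin{align*}
X_{r,q}-t^{-2}BB\tp={}&(I+t^2AA\tp)\\&-(tA-t^{-1}B)(tA-t^{-1}B)\tp,
\end{align*}
and letting $t\to\infty$ yields
\begin{equation}\label{member}
X_{r,q}\in\overline{\mathcal M}\big(r,\,rq(q-1)/2\big).
\end{equation}

\begin{propo}\label{prop:low}
For every $\lambda>0$, every model $(S,L)$ of $X_{r,q}$ satisfies
\[e(S)+\lambda\rk L\ge(m-u)\Big(\min\{u,\sqrt{2r\lambda}\}-\frac{r+1}2\Big).\]
\end{propo}
\proof
In each $H_k$ choose a vertex $i_k$ with the fewest neighbors in $V$, in the graph of $S$, and let $R:=\{i_1,\dots,i_r\}$. For $j\in V$, let $k_j$ be the number of vertices of $R$ not adjacent to $j$, and let $d_j$ be the number of neighbors of $j$ in $V$. By the choice of $R$,
\[e(S)\ge\sum_{j\in V}\Big(\frac{d_j}2+q(r-k_j)\Big).\]
Since $(X_{r,q})_{VV}=I$, the matrices $L_{VV}$ and $S_{VV}$ have the same graph. If $j$ and $i_k$ are not adjacent, then $L_{ji_k}=-B_{jk}$. We mark these entries and apply Lemma \ref{lem:rank} to the principal submatrix of $L$ on $V\cup R$. It follows that $e(S)+\lambda\rk L$ is at least
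\[\sum_{j\in V}\Big(\frac{\lambda k_j}{d_j+r+1}+\frac{d_j}2+q(r-k_j)\Big).\]
By the arithmetic-geometric mean inequality, the $j$-th term is at least
\[\sqrt{2\lambda k_j}+q(r-k_j)-\frac{r+1}2.\]
This expression is concave in $k_j\in[0,r]$, so its minimum is attained at $k_j=0$ or at $k_j=r$.
\qed

\subsection{The Worst Case}
The two main theorems follow by comparing the bounds.

\begin{teor}\label{th:ratio}
For every $m\ge3$,
\[\sqrt{m/2}-2\le\rho(m)\le\sqrt{m/2}+2.\]
\end{teor}
\proof
The upper bound is \eqref{up2}. For the lower bound let $u:=\lfloor\sqrt{2m}\rfloor$ and $X:=X_{1,u}$. Proposition \ref{prop:low} with $\lambda=m$ gives
\[c(X)\ge(m-u)(u-1)\ge(m-\sqrt{2m})(\sqrt{2m}-2).\]
Together with \eqref{member}, this implies
\begin{equation}\label{pair}
c(X)\ge2m\big(\sqrt{m/2}-2\big),\qquad c_+(X)\le2m.
\end{equation}
\qed

\begin{teor}\label{th:phi}
For all integers $r,s$ with $1\le r\le\min\{s,m\}$,
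\[-4rm\le\Phi(m,r,s)-m\sqrt{2r\min\{s,m\}}\le12r(s+m).\]
In particular, $\Phi(m,r,s)=(1+o(1))\,m\sqrt{2r\min\{s,m\}}$ when $r=o(s)$ and $rs^2=o(m^3)$.
\end{teor}
\proof
For $s\le m$ the upper bound follows from \eqref{up1}. For $s>m$ apply Proposition \ref{prop:block} with $\beta:=\lceil\sqrt{2rm}\rceil$. Then
\[rm\lceil m/\beta\rceil+m(\beta-1)/2\le m\sqrt{2rm}+rm.\]
Since $h\le3\sqrt{rs}$ and $\beta\le3\sqrt{rm}$, the remaining terms add up to at most $3rs+\frac92rs+\frac92r(s+m)$. The upper bound follows.

For the lower bound let $\sigma:=\min\{s,m\}$, $q:=\lfloor\sqrt{2\sigma/r}\rfloor\ge1$ and $u:=rq$, so that
\[\sqrt{2r\sigma}-r\le u\le\sqrt{2r\sigma}\le\sqrt{2rm}.\]
If $u\ge m$, then $m\sqrt{2r\sigma}\le2rm$ and there is nothing to prove. Otherwise $X_{r,q}\in\overline{\mathcal M}(r,s)$ by \eqref{member}, and Proposition \ref{prop:low} with $\lambda=m$ gives
\[c(X_{r,q})\ge mu-u^2-rm\ge m\sqrt{2r\sigma}-4rm.\]
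\qed

\begin{rem}
The weight $m$ given to a latent variable is not the cause of the gap. The matrix $X$ in \eqref{pair} is a limit of models with one latent variable and at most $m$ edges. For fixed $C>0$ and large $m$, Proposition \ref{prop:low} with $\lambda=(C+3)^2/2$ shows that an exact model of $X$ with at most $Cm$ edges has at least $2m/(C+3)^2$ latent variables.
\end{rem}

\section{The Choice of the Penalty}\label{sec:pen}
Consider the problem
\begin{equation}\label{prob}
\min_{(S,L)\text{ model}}\ \phi(S,L)\quad\text{subject to}\quad S-L\in\mathcal B_\delta(\hat\Sigma).
\end{equation}
The choice made in \cite{CFZ} is
\[\phi_\gamma(S,L):=\tr(L)+\gamma\sum_{i<j}|S_{ij}|,\qquad\gamma>0.\]
As a term of comparison, we first record how far from $c_\delta(\hat\Sigma)$ its solutions can be.

\begin{propo}\label{prop:convex}
For every $\gamma>0$ there are $\hat\Sigma\succ0$ and $\delta>0$ such that $c_\delta(\hat\Sigma)=1$, while every solution of \eqref{prob} with $\phi=\phi_\gamma$ has size at least $m(m-1)/2$.
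\end{propo}
\proof
Let $Z$ have zeros on the diagonal and ones elsewhere, and let $\mu:=\min\{\gamma/2,1\}$. Since $Z\succeq-I$, every model satisfies
\begin{equation}\label{linear}
\phi_\gamma(S,L)\ge\mu\langle Z,S-L\rangle.
\end{equation}
If $X\succ0$ has positive entries, some model of $X$ attains equality. Indeed, take $L=0$ if $\gamma\le2$, and the graph Laplacian with weights $X_{ij}$ if $\gamma>2$.

Let $F$ be the adjacency matrix of a single edge, and $X_0:=I+F/2$. For $X$ near $X_0$, set $\hat\Sigma:=X^{-1}-Z/(2m)\succ0$ and $\delta:=\Delta(\hat\Sigma,X)>0$. The strictly convex function $\Delta(\hat\Sigma,\cdot)$ has gradient $-Z/(2m)$ at $X$. Hence $X$ is the only minimizer of $\langle Z,\cdot\rangle$ on $\mathcal B_\delta(\hat\Sigma)$. Moreover, when $X=X_0$ we have $\Delta(\hat\Sigma,X_0+\tau F)<\delta$ for some small $\tau>0$. By continuity this inequality persists for $X$ near $X_0$.

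Choose such an $X$ with positive, algebraically independent entries on and above the diagonal. The ball contains $X_0+\tau F$, and it contains no diagonal matrix because $\langle Z,X\rangle>0$. Thus $c_\delta(\hat\Sigma)=1$. By \eqref{linear}, every solution $(S,L)$ is a model of $X$. The non-zero entries of $S$ and the coordinates of Gram vectors of $L$ provide $m+\kappa(S,L)$ numbers that generate all the entries of $X$. Hence $m+\kappa(S,L)\ge m(m+1)/2$.
\qed

We call a penalty $\phi$, with values in $\mathbb R\cup\{+\infty\}$ and independent of $\delta$, \emph{coercive} if:
\begin{itemize}
\item every $X\succ0$ has a model on which $\phi$ is finite;
\item $\phi(S_n,L_n)\to+\infty$ whenever $S_n-L_n$ has a positive definite limit and $\tr(L_n)\to\infty$.
\end{itemize}
Neither convexity nor continuity is required. The class contains $\phi_\gamma$, its variants with $\log|I+L/\epsilon|$ in place of the trace (see \cite{FHB}), and the penalty $\tr(L)+\gamma e(S)$, whose analogue for covariance decompositions is used in \cite{WLZ}.

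\begin{teor}\label{th:pen}
Let $m\ge3$.

(i) There is $\hat\Sigma\succ0$ such that, for every coercive $\phi$ and all sufficiently small $\delta>0$, we have $c_\delta(\hat\Sigma)>0$ and every solution of \eqref{prob} has size at least $(\sqrt{m/2}-2)\,c_\delta(\hat\Sigma)$.

(ii) There is a coercive $\phi$ such that, for every $\hat\Sigma\succ0$ and $\delta>0$, problem \eqref{prob} has a solution and all its solutions have size at most $(\sqrt{m/2}+2)\,c_\delta(\hat\Sigma)$.
\end{teor}
\proof
(i) Take $X$ as in \eqref{pair} and $\hat\Sigma:=X^{-1}$. For small $\delta$ we have $0<c_\delta(\hat\Sigma)=c_+(X)\le2m$, so it suffices to show that the solutions have size at least $c(X)$. Suppose instead that there are solutions $(S_n,L_n)$ of size at most $c(X)-1$ for tolerances $\delta_n\to0$. By Lemma \ref{lem:ball}, $S_n-L_n\to X$. A fixed model of $X$ with finite penalty is feasible for all $n$, so $\phi(S_n,L_n)$ is bounded above. By coercivity, the $L_n$ are bounded. A limit point of $(S_n,L_n)$ is then a model of $X$ of size at most $c(X)-1$, a contradiction.

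(ii) Let $\phi(S,L):=\kappa(S,L)$ if $\tr(L)\le m\|S-L\|_2$, and $\phi(S,L):=+\infty$ otherwise. This penalty is coercive. Its finite values are non-negative integers, so the minimum is attained. Proposition \ref{prop:trim}, applied to a matrix of the ball with exact size $c_\delta(\hat\Sigma)$, bounds this minimum.
\qed

The penalty in (ii) shows that (i) is sharp. We do not claim that it can be minimized efficiently.

\section{The Role of $\delta$}\label{sec:delta}
Theorem \ref{th:pen}(i) rests on compactness and on generic entries. For the explicit matrix \eqref{example} we now give a quantitative version. It allows a noisy $\hat\Sigma$ and a tolerance independent of $m$, and it applies to any rule for selecting a feasible model.

\begin{teor}\label{th:finite}
Let $X_\star$ be given by \eqref{example} with $u=\lfloor\sqrt{2m}\rfloor$. Let $0<\eta<1$ and $0<\delta\le(\eta/48)^2$, and suppose that $\Delta(\hat\Sigma,X_\star)<\delta$.

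(i) There is a feasible model of size at most $2m$. If $\hat\Sigma=X_\star^{-1}$, it can be chosen with $\tr(L)\le1/\sqrt\delta$.

(ii) Every feasible model with $\tr(L)\le\eta^3/(576\sqrt\delta)$ has size at least $(\sqrt2-5\eta)m^{3/2}-3m$.
\end{teor}
\proof
(i) The model \eqref{tangent} is feasible for large $t$. If $\hat\Sigma=X_\star^{-1}$, then $b\tp\hat\Sigma b=4/3$, and the value of $\Delta$ for this model is $-z-\log(1-z)$ with $z:=1/(3t^2)$. This is at most $z^2$ for $z\le1/2$. The choice $z=\sqrt\delta$ is therefore feasible, and gives
\[\tr(L)=\frac1{3\sqrt\delta}+\frac{3\sqrt\delta}4\le\frac1{\sqrt\delta}.\]

(ii) Let $E:=S-L-X_\star$, $\varepsilon:=12\sqrt\delta$ and $v:=|V|=m-u$. Lemma \ref{lem:ball} and the assumptions give
\[\|E\|\le\varepsilon\le\eta/4,\qquad\varepsilon\tr(L)\le\eta^3/48.\]
We may assume that $e(S)\le\sqrt2\,m^{3/2}$, so that $2e(S)+m\le4m^{3/2}$. Set $\ell:=\varepsilon/(\eta m^{3/4})$. Assign each $j\in V$ to the first of the following sets whose condition it meets:
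\begin{itemize}
\item $V_0$, if $\sum_{i\in H}E_{ij}^2>\eta/(16v)$;
\item $V_1$, if $j$ has at least $(1-\eta)u$ neighbors in $H$;
\item $V_2$, if $L_{jj}\ge\ell$;
\item $V_3$, otherwise.
\end{itemize}

$\bullet$ \textit{The sets $V_0$ and $V_3$ are small.} We have $|V_0|\le16v\varepsilon^2/\eta\le\eta m$. Each $j\in V_3$ has more than $\eta u$ non-neighbors $i\in H$, and for these $L_{ij}=-1/(2\sqrt{uv})-E_{ij}$. By the triangle inequality,
\[\Big(\sum_{i\in H}L_{ij}^2\Big)^{1/2}\ge\sqrt{\frac{\eta}{4v}}-\sqrt{\frac{\eta}{16v}}\ge\sqrt{\frac{\eta}{16m}}.\]
Take Gram vectors of $L$, and let $P:=\sum_{i\in H}w_iw_i\tp$ and $Q:=\sum_{j\in V_3}w_jw_j\tp$. Then
\[\frac{\eta|V_3|}{16m}\le\langle P,Q\rangle\le\|P\|\,\|Q\|\le\tr(L)\,\|L_{V_3V_3}\|.\]
At most $4m^{3/2}$ entries of $L_{V_3V_3}$ lie on the diagonal or on edges of the graph of $S$, and their modulus is at most $\ell$. The other entries coincide with those of $-E$. Thus $\|L_{V_3V_3}\|\le2m^{3/4}\ell+\varepsilon\le3\varepsilon/\eta$, and
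\[|V_3|\le48m\varepsilon\tr(L)/\eta^2\le\eta m.\]

$\bullet$ \textit{The sets $V_1$ and $V_2$ force a large size.} There are at least $(1-\eta)u|V_1|$ edges between $V_1$ and $H$. Let $n:=|V_2|$, let $s_2$ be the number of edges inside $V_2$, and let $r:=\rk L$. If $n>0$, the matrix $C$ with entries $L_{jl}/\sqrt{L_{jj}L_{ll}}$, for $j,l\in V_2$, is positive semidefinite with unit diagonal and rank at most $r$. The Cauchy--Schwarz inequality for its eigenvalues gives
\[\frac{n^2}r\le\|C\|^2\le n+2s_2+\frac{\varepsilon^2}{\ell^2}=n+2s_2+\eta^2m^{3/2}.\]
Since $rm+n^2/(2r)\ge n\sqrt{2m}$, we obtain
\[s_2+rm\ge n\big(\sqrt{2m}-\tfrac12\big)-\tfrac12\eta^2m^{3/2},\]
which also holds for $n=0$.

Finally, $|V_1|+n\ge v-2\eta m$, $u\ge\sqrt{2m}-1$ and $v\ge m-\sqrt{2m}$. Therefore
\begin{align*}
\kappa(S,L)&\ge(1-\eta)(\sqrt{2m}-1)(v-2\eta m)-\tfrac12\eta^2m^{3/2}\\
&\ge(\sqrt{2m}-1)v-\big(3\sqrt2+\tfrac12\big)\eta m^{3/2}\\
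&\ge(\sqrt2-5\eta)m^{3/2}-3m.
\end{align*}
\qed

\begin{corr}
The matrix $X_\star$ of Theorem \ref{th:finite} satisfies $c_+(X_\star)\le2m$ and $c(X_\star)\ge\sqrt2\,m^{3/2}-3m$.
\end{corr}
\proof
Let $\hat\Sigma=X_\star^{-1}$. The first bound follows from (i). For each $\eta$, any fixed model of $X_\star$ satisfies the hypothesis of (ii) once $\delta$ is small. Letting $\eta\to0$ gives the second bound.
\qed

\begin{rem}
Suppose that $\hat\Sigma$ is computed from $N$ independent samples of $\mathcal N(0,X_\star^{-1})$, and that $\delta$ is the $\alpha$-quantile of $\Delta(\hat\Sigma,X_\star)$, as prescribed in \cite{CFZ}. This quantile tends to zero as $N\to\infty$. For all large $N$, the hypotheses of Theorem \ref{th:finite} then hold with probability $\alpha$.
\end{rem}

\section{Conclusion}
We have compared exact and robust ``sparse plus low-rank'' models in terms of the size $s+rm$. An arbitrarily small tolerance can reduce this size by a factor $\sqrt{m/2}$, and up to an additive constant no larger factor is possible. The same factor is the limit to which the worst-case guarantee of \eqref{prob} can be improved by a coercive penalty.

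For given $r$ and $s$, Theorem \ref{th:phi} identifies the leading term of the worst-case exact size when $r=o(s)$ and $rs^2=o(m^3)$. When $rs^2$ is of order $m^3$ or more, its error term is no longer negligible, and we leave the asymptotics of $\Phi(m,r,s)$ in that range open.

\end{document}
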